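# The possible responses of the Agent's action to wage bounds in the Risk-Sharing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how strongly the optimal action can respond to wage bounds in the single-period Risk-Sharing Principal-Agent problem with additive noise, concave utilities and effort cost $Ka^2/2$. Under an integrability assumption, raising the bounds by at most $\delta$ raises an optimal action $a$ by at most $\max\{\delta,\sqrt{2(1/K-a)^+\delta}\}$. Constructions show that this cannot be improved for any $a>0$ and $\delta>0$. Under a lower bound alone, the attainable response curves are characterized exactly. For a sliding pay band, and for an upper bound alone, they are characterized up to uniform closure, and finite data satisfying the necessary conditions strictly are reproduced exactly by smooth strictly concave utilities. Finally, explicit bounds show that the action can be arbitrarily large in the CARA and gaussian setting, even with equal risk aversions.

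## 1 Introduction

Wages are commonly constrained by minimum wages, caps and pay bands. An employer facing such a constraint may adjust the work he asks for as well as the wage he pays. It is natural to ask what Principal-Agent theory predicts about this adjustment when preferences and risk are left unspecified.

Most work on wage bounds involves asymmetric information, as in Sappington [15] and Innes [7]. Under Moral Hazard, Jewitt, Kadan and Swinkels [8] characterized the optimal bounded wage. Kadan and Swinkels [9] then gave conditions under which a higher minimum payment lowers effort.

The closest work is that of Martin [13], who studied the Risk-Sharing benchmark, in which the action is contractible. She obtained a version of the Borch rule [3] and proved that, under a lower bound alone, the optimal action is at least its unconstrained value $1/K$. With two bounds she observed that it may lie on either side of $1/K$. Her results give no estimate of how fast the action moves with the bounds. This paper finds the best such estimate and shows by construction that, in three natural situations, nothing further can be deduced from the model.

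First the size of the response is bounded. Set
$$\Gamma(a,\delta):=\max\Big\{\delta,\ \sqrt{2\,(1/K-a)^+\,\delta}\Big\}.\tag{1.1}$$
Under the integrability condition of Assumption 2.1, Theorem 3.1 states that raising the bounds by at most $\delta$ raises the action from $a$ to at most $a+\Gamma(a,\delta)$. The action is thus $1$-Lipschitz in the bounds above $1/K$, whereas below $1/K$ the estimate is only of Hölder order $1/2$.

The main results are the converses.

- **A lower bound alone** (Theorem 4.1). On a compact interval ending at the reservation wage, the response curves are exactly the nondecreasing functions that are at least $1/K$ and whose difference quotients are below $1$.
- **A sliding band** (Theorem 4.2). Take finitely many upper bounds and actions that satisfy feasibility, monotonicity and the bound $\Gamma$, all strictly. For every sufficiently large band width, one model with smooth strictly concave utilities and finitely many states produces all of these actions exactly.
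- **An upper bound alone** (Theorem 4.2). If these actions are below $1/K$, they can also be produced with a lower bound that does not bind.

Theorem 4.3 deduces the uniform closure of the set of response curves in the last two situations. In particular the exponent and the constant in (1.1) are optimal. To the best of the author's knowledge, neither the bound nor the converses have appeared before.

Asking which observations some concave utilities can explain follows Afriat [1] and Brown and Matzkin [4]. Here only the bounds and the actions are observed, so the states, their probabilities and the wages must be constructed too. The preliminary lemmas on existence and monotonicity are included to keep the paper self-contained, and no novelty is claimed for them. Existence rests on comonotone improvement [10, 11, 5], whose compatibility with constant bounds is discussed by Blier-Wong and Lauzier [2].

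Section 2 presents the setting and Section 3 proves the general bound. Section 4 contains the constructions. Section 5 treats CARA utilities and revisits the numerical observations of [13].

## 2 A Risk-Sharing problem with a pay band

The setting is that of [13]. Fix $K>0$, an initial value $x_0\in\mathbb R$ and a reservation wage $y\in\mathbb R$. An action $a\in\mathbb R$ costs the Agent $\kappa(a):=Ka^2/2$ and yields the output $X^a:=x_0+a+B$.

A *model* is a triple $(U_P,U_A,B)$, where $B\in L^2$ and $U_P,U_A$ are concave $C^1$ functions on $\mathbb R$ with positive derivatives. Every model is required to satisfy the following.

**Assumption 2.1.** $\mathbb E|U_P(B+c)|<\infty$ for all $c\in\mathbb R$.

This holds when $B$ is bounded, and for a CARA Principal with gaussian $B$. A model is *regular* if $B$ takes finitely many values and both utilities are $C^\infty$ with negative second derivative.

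A *band* is a pair $(m,M)$ with $-\infty<m<M\le+\infty$ and $M\ge y$. The Principal maximizes $\mathbb E[U_P(X^a-W)]$ over the contracts $(W,a)\in L^2\times\mathbb R$ that satisfy $m\le W\le M$ a.s. and the participation constraint
$$\mathbb E[U_A(W-\kappa(a))]\ge U_A(y).\tag{2.1}$$
Such contracts are called admissible. By Jensen's inequality they satisfy
$$y+\kappa(a)\le \mathbb E[W]\le M.\tag{2.2}$$
The optimal action is shown below to exist and to be unique. It is denoted $a^*(m,M)$. By (2.2), $a^*(m,y)=0$.

**Remark 2.1.** In [13] it is assumed that $0\le m\le y$. Allowing $m>y$ is convenient in the proofs, but none of the constructions needs it. The sign of $m$ is a normalization: adding one constant to $x_0,y,m,M$ and translating $U_A$ accordingly leaves the action unchanged.

## 3 Results on the size of the response

### 3.1 Preliminary results

**Definition 3.1.** Let $(W,a)$ be admissible for $(m,M)$, with $a>0$ and equality in (2.1). Let $\lambda>0$ and set
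$$p:=U_P'(X^a-W),\qquad q:=\lambda\,U_A'(W-\kappa(a)).$$
The triple $(W,a,\lambda)$ is *stationary* if $U_P(X^a-W)$ and $p$ are integrable and, almost surely,
$$p\le q\ \text{ on }\{W>m\},\qquad p\ge q\ \text{ on }\{W<M\}.\tag{3.1}$$
Its *ratio* is $R:=\mathbb E[p]/\mathbb E[q]$.

Note that $q$ is bounded because $W\ge m$. Condition (3.1) is the Borch rule for limited liability of [13].

**Lemma 3.1.** *Let $(m,M)$ be a band with $M>y$.*

1. *There is a stationary triple $(W,a,\lambda)$ with $R=Ka$ such that $(W,a)$ is optimal and $W$ is a $1$-Lipschitz function of $B$.*
2. *For every $a>0$ with $m<y+\kappa(a)<M$, there is a stationary triple with action $a$.*

*Proof.* A negative action is worse than its absolute value. Restrict the action to $I=[0,\infty)$ in the first case and to $I=\{a\}$ in the second.

The comonotone improvement theorem [11, 5] states that for integrable $B$ and $W$ there is a nondecreasing $1$-Lipschitz $f$ such that $f(B)$ and $B-f(B)$ are smaller in the convex order than $W$ and $B-W$ respectively. (It is stated on atomless spaces, which one obtains by taking a product with $[0,1]$.) Replacing $W$ by $f(B)$ preserves the bounds and lowers neither expected utility. So there is a maximizing sequence of the form $(f_n(B),a_n)$.

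Jensen's inequality for the two utilities gives $y+\kappa(a_n)\le\mathbb E f_n(B)\le a_n+C$ for some constant $C$. Hence $a_n$ and $f_n(0)$ are bounded, and along a subsequence $a_n\to a$ and $f_n\to f$ pointwise. Enlarging $C$,
$$-B^--C\le X^{a_n}-f_n(B)\le B^++C,\qquad m\le f_n(B)\le|B|+C.$$
By Assumption 2.1 and dominated convergence, $(W,a):=(f(B),a)$ solves the restricted problem.

This problem is concave. With the action $\min I$, a suitable constant wage in the band satisfies (2.1) strictly. The Lagrange multiplier theorem [12, §8.3] therefore gives $\lambda\ge0$ such that $(W,a)$ maximizes
$$\mathbb E[U_P(X^a-W)]+\lambda\,\mathbb E[U_A(W-\kappa(a))]$$
over wages in the band and actions in $I$, with equality in (2.1) if $\lambda>0$.

The variable $U_P(X^a-W+c)$ is integrable for every $c$. By concavity, $p$ is then integrable and bounded perturbations may be differentiated under the expectation. Perturbing $W$ on subsets of $\{W\ge m+\epsilon\}$ and of $\{W\le M-\epsilon\}$ gives (3.1).

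In the first case, increasing $a$ gives $\mathbb E[p]\le Ka\,\mathbb E[q]$. Thus $a>0$ and $\lambda>0$, and decreasing $a$ gives equality. In the second case, $\lambda=0$ would force $W=m$ by (3.1), contradicting (2.1). ∎

**Lemma 3.2.** *Let $(W,a,\lambda)$ be stationary for $(m,M)$ and let $t\in\mathbb R$. If $(W',a')$ satisfies (2.1) and $m+t\le W'\le M+t$, then*
$$\mathbb E[U_P(X^{a'}-W')]-\mathbb E[U_P(X^a-W)]\le\mathbb E[q]\Big\{(R-Ka)(a'-a)-\frac K2(a'-a)^2+(1-R)t\Big\}.\tag{3.2}$$
*Consequently the optimal action is unique, and*
$$R\ge Ka\ \Rightarrow\ a^*(m,M)\ge a,\qquad R\le Ka\ \Rightarrow\ a^*(m,M)\le a.\tag{3.3}$$

*Proof.* By concavity, the pointwise increase of $U_P+\lambda U_A$ from the first contract to the second is at most
$$p\,(a'-a)-q\,(\kappa(a')-\kappa(a))+(q-p)(W'-W).$$
Where $q>p$ one has $W=M$, so $W'-W\le t$. Where $q<p$ one has $W=m$, so $W'-W\ge t$. The last term is therefore at most $(q-p)t$. Taking expectations and using (2.1) gives (3.2).

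For $t=0$, the right-hand side of (3.2) is negative when $R\ge Ka$ and $a'<a$, and also when $R\le Ka$ and $a'>a$. So (3.3) holds for every optimal action, and uniqueness follows from Lemma 3.1. ∎

From now on, primes on $W,a,\lambda,p,q,R$ refer to a second triple.

**Lemma 3.3.** *If two bands satisfy $m\le m'$ and $M\le M'$, then $a^*(m,M)\le a^*(m',M')$.*

*Proof.* One may assume $M>y$. Let $(W,a,\lambda)$ be the optimal triple of Lemma 3.1 for $(m,M)$.

If $y+\kappa(a)\le m'$, the claim holds because (2.1) binds at the optimum for $(m',M')$, which forces $m'\le y+\kappa(a^*(m',M'))$. If $y+\kappa(a)=M'$, then $W=M=M'$ by (2.2), so the triple is stationary for $(m',M')$ and (3.3) applies.

Otherwise Lemma 3.1 gives a stationary triple $(W',a,\lambda')$ for $(m',M')$. Set $\theta:=\lambda'/\lambda$ and $A:=\{W'<W\}$.

Suppose $\mathbb P(A)=0$. Both participation constraints bind, so $W'=W$. If $\theta\le1$ then $R'=R/\theta\ge Ka$. If $\theta>1$ then $p\ge\theta q\ge q$ on $\{W<M'\}$, so $(W,a,\lambda)$ is itself stationary for $(m',M')$. In both cases (3.3) concludes.

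Suppose $\mathbb P(A)>0$. On $A$ one has $W>m$ and $W'<M'$, hence
$$\theta q\le q'\le p'\le p\le q.$$
Off $A$ one has $p'\ge p$ and $q'\le\theta q$. The number $\tau:=\mathbb E[p'\mathbf 1_A]/\mathbb E[p\mathbf 1_A]$ thus lies in $[\theta,1]$, and
$$\mathbb E[p']\ge\tau\,\mathbb E[p],\qquad \mathbb E[q']\le\tau\,\mathbb E[p\mathbf 1_A]+\theta\,\mathbb E[q\mathbf 1_{A^c}]\le\tau\,\mathbb E[q].$$
Therefore $R'\ge R=Ka$, and (3.3) concludes. ∎

### 3.2 A general bound

**Theorem 3.1.** *Consider any model, any $\delta\ge0$, and two bands with $m'\le m+\delta$ and $M'\le M+\delta$. Write $a=a^*(m,M)$ and $a'=a^*(m',M')$. Then*
$$a'-a\le\Gamma(a,\delta).$$
*The inequality is strict if $a\ge1/K$ and $\delta>0$.*

*Proof.* If $M=y$, then $a=0$ and $\kappa(a')\le\delta$ by (2.2), which suffices. Let $M>y$. By Lemma 3.3 one may assume that $\delta>0$ and $(m',M')=(m+\delta,M+\delta)$. One may also assume that $t:=a'-a\ge\delta$. Let $(W,a,\lambda)$ and $(W',a',\lambda')$ be the optimal triples of Lemma 3.1.

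*Step 1: $a+a'\le2/K$.* Suppose otherwise, so that $\kappa(a')-\kappa(a)>t$. On $\{W'>W+t\}$ one has $W'>m'$ and $W<M$, and the Principal's wealth is lower under the second contract. On this event,
$$q'\ge p'\ge p\ge q.$$
Both participation constraints bind, so the smaller event $\{W'-\kappa(a')\ge W-\kappa(a)\}$ has positive probability. There the inequality $q'\ge q$ forces $\lambda'\ge\lambda$.

On $\{W'\le W+t\}$ it follows that $q'\ge q$, and also $p'\le p$. Hence $q'\ge q$ and $p'-q'\le p-q$ almost surely. Taking expectations,
$$(Ka'-1)\,\mathbb E[q']\le(Ka-1)\,\mathbb E[q].$$
This is impossible, since $Ka'-1>|Ka-1|$ and $\mathbb E[q']\ge\mathbb E[q]$.

In particular $t\ge\delta$ cannot occur when $a\ge1/K$, which proves the last assertion.

*Step 2.* Let $J$ and $J'$ be the two optimal values. Step 1 says that $Ka'-1\le Kt/2$. Applying (3.2) to the second triple with shift $-\delta$ gives
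$$J-J'\le\mathbb E[q']\Big\{(Ka'-1)\delta-\frac K2t^2\Big\}\le0.$$
Applying it to the first triple with shift $\delta$ then gives
$$0\le J'-J\le\mathbb E[q]\Big\{(1-Ka)\delta-\frac K2t^2\Big\}.$$
Thus $t^2\le2(1/K-a)\delta$. ∎

## 4 Characterization of the possible responses

### 4.1 One-sided limited liability

**Theorem 4.1.** *Let $m_0<y$ and $\alpha:[m_0,y]\to\mathbb R$. There is a model with $a^*(m,+\infty)=\alpha(m)$ for all $m\in[m_0,y]$ if and only if $\alpha\ge1/K$ and*
$$0\le\alpha(m')-\alpha(m)<m'-m\qquad\text{whenever }m<m'.$$
*Two equally likely states and a risk-neutral Agent suffice.*

*Proof.* When $M=+\infty$, (3.1) gives $p\ge q$, which is the inequality $a^*\ge1/K$ of [13]. The other conditions follow from Lemma 3.3 and Theorem 3.1.

Conversely, the function $z(m):=x_0+\alpha(m)-m$ is continuous and strictly decreasing. The formula
$$U_P'(z(m)):=2K\alpha(m)-1\ \ge 1$$
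therefore defines a continuous nonincreasing function on $[z(y),z(m_0)]$. Extend it to a continuous nonincreasing function on $\mathbb R$ that equals $1$ on $[z(m_0)+1,\infty)$, and let $U_P$ be a primitive.

Take $U_A(x)=x$ and let $B$ be uniform on $\{0,b\}$. For the lower bound $m$, pay $m$ when $B=0$ and $2y+2\kappa(\alpha(m))-m>m$ when $B=b$. With the action $\alpha(m)$, constraint (2.1) binds. Choose $b$ so large that the Principal's wealth in the second state exceeds $z(m_0)+1$ for every $m\in[m_0,y]$.

With $\lambda=1$ one has $q=1$, while $p=2K\alpha(m)-1$ in the first state and $p=1$ in the second. The triple is stationary with $R=K\alpha(m)$, and (3.3) concludes. ∎

**Remark 4.1.** Take $\alpha$ affine with slope $1/2$ and $\alpha>2/K$. The Agent's net pay in the bad state, $m-\kappa(\alpha(m))$, is then strictly decreasing in $m$. A higher minimum wage hurts him in the very state where it is paid. This recalls the observation of Hoy and Robson [6] that insurance can be a Giffen good.

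### 4.2 Double-sided limited liability

The conditions of the next theorem are the strict forms of (2.2), Lemma 3.3 and Theorem 3.1.

**Theorem 4.2.** *Let $y<M_1<\dots<M_n<\infty$ and $0<a_1<\dots<a_n$ satisfy*
$$\kappa(a_k)<M_k-y\quad\text{for all }k,\qquad a_k-a_i<\Gamma(a_i,M_k-M_i)\quad\text{for all }i<k.\tag{4.1}$$

1. *For every sufficiently large $L$ there is a regular model with $a^*(M_k-L,M_k)=a_k$ for all $k$.*
2. *If $a_n<1/K$, there is a regular model with $a^*(m,M_k)=a_k$ for all $k$ and all sufficiently low $m$.*

The model has one state in which the upper bound is paid, one in which the lower bound is paid, and several intermediate states. Three lemmas precede the proof. The first reorders the observations, the second builds the intermediate states, and the third solves the problem with utilities that depend on the state. The proof of the theorem then removes that dependence.

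Set
$$s_k:=a_k-\kappa(a_k),\qquad h_k:=M_k-y-\kappa(a_k)>0,\qquad u_k:=s_k-h_k.$$
Here $s_k$ is the surplus. Up to constants, $h_k$ and $u_k$ are the net payoffs of the Agent and of the Principal in a state where a bound is paid.

Call $k$ *low* if $Ka_k<1$ and *high* otherwise. For low $k$ set $\rho_k:=Ka_k/(1-Ka_k)$. The surplus is strictly increasing along the low indices and strictly decreasing along the high ones. Order the indices by increasing surplus, with the low index first in case of a tie, and denote this strict total order by $\prec$.

**Lemma 4.1.**

1. *If $i$ is low and $i\prec k$, then $h_k>h_i-\rho_i(s_k-s_i)$.*
2. *If $k$ is high, $i\ne k$ and $u_i\le u_k$, then $i\prec k$.*

*Proof.* For $i<k$ write $t=a_k-a_i$ and $\delta=M_k-M_i$, so that $u_k-u_i=t-\delta$.

In the first statement necessarily $i<k$. If $t<\delta$, then $h_k-h_i>s_k-s_i\ge0$, which suffices. Otherwise (4.1) gives
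$$0<(1-Ka_i)\delta-\frac K2t^2=(1-Ka_i)(h_k-h_i)+Ka_i(s_k-s_i).$$

In the second statement, if $i>k$ then $i$ is high and $s_i<s_k$. If $i<k$ then $t\ge\delta$, and (4.1) gives $t^2<2(1/K-a_i)^+t$. Thus $a_i+a_k<2/K$, which means $s_i<s_k$. ∎

For the rest of this subsection, **relabel the observations so that $\prec$ is the usual order**. Then $s_1\le\dots\le s_n$, with $s_k<s_{k+1}$ whenever $k<n$ is high. The numbers $\rho_k$ remain positive and strictly increasing along the low indices.

**Definition 4.1.** A *block* is a pair $(g,V)$, where $g:\mathbb R\to(0,\infty)$ is smooth with $g'<0<g''$, and $V\in\mathbb R^n$ is such that $s_k-V_k$ is strictly increasing in $k$. Its *vector* is $\big(g(V_k),-g'(V_k)\big)_{k\le n}\in\mathbb R^{2n}$.

A block describes an intermediate state in which the Agent has utility $-g$ and receives $V_k$ in observation $k$, the Principal receiving $s_k-V_k$.

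**Lemma 4.2.** *One can choose numbers $\rho_k>0$ for the high indices, and finitely many blocks, so that every point in some neighborhood of $(h_k,\rho_k)_{k\le n}$ is a nonnegative combination of the vectors of these blocks.*

*Proof.* Let $\mathcal C$ be the convex cone generated by the vectors of all blocks. Fix $\sigma>0$ smaller than every nonzero difference $s_{k+1}-s_k$. Let $\mathcal O$ be the open set of points $(H_k,Q_k)_{k\le n}$ with positive coordinates such that:

- $Q_k$ is strictly increasing along the low indices;
- $H_k>H_i-Q_i(s_k-s_i)$ whenever $i$ is low and $i<k$;
- $Q_k>\bar Q+H_k/\sigma$ for high $k$, where $\bar Q$ is the largest $Q_i$ with $i$ low, or $0$ if there is none.

The main task is to show that $\mathcal O\subset\overline{\mathcal C}$.

*Step 1.* For any $c_1\le\dots\le c_n$, the vector
$$e(c):=\big((c_k-s_k)^+,\ \mathbf 1_{c_k>s_k}\big)_{k\le n}$$
lies in $\overline{\mathcal C}$. Indeed it is the limit as $\eta\downarrow0$ of the vectors of the blocks
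$$g(x)=\eta^2\ln\big(1+e^{-x/\eta^2}\big),\qquad V_k=s_k-c_k+(n+1-k)\eta.$$

*Step 2.* Fix $(H,Q)\in\mathcal O$ and define
$$\phi_k(s):=\max\Big(\{0\}\cup\{H_i-Q_i(s-s_i):\ i\le k,\ i\text{ low}\}\Big).$$
Let $D_k$ be minus the right derivative of $\phi_k$. It is a nonincreasing right-continuous step function with values in $[0,\bar Q]$. Both $\phi_k$ and $D_k$ vanish for large $s$.

Moreover $D_k\ge D_{k-1}$. This is because $\phi_k$ is either $\phi_{k-1}$, or the maximum of $\phi_{k-1}$ and a line steeper than all of its pieces.

For $0<w<\bar Q$ let $c_k(w):=\inf\{s\ge s_1:D_k(s)\le w\}$, which is therefore nondecreasing in $k$. For $s\ge s_1$, one has $c_k(w)>s$ exactly when $D_k(s)>w$. Hence
$$\int_0^{\bar Q}\mathbf 1_{c_k(w)>s}\,dw=D_k(s),\qquad\int_0^{\bar Q}(c_k(w)-s_k)^+\,dw=\int_{s_k}^\infty D_k(s)\,ds=\phi_k(s_k).$$
By Step 1,
$$\big(\phi_k(s_k),D_k(s_k)\big)_{k\le n}=\int_0^{\bar Q}e(c(w))\,dw\in\overline{\mathcal C}.\tag{4.2}$$

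*Step 3.* If $k$ is low, the $k$-th line is strictly the largest term in $\phi_k$ at $s_k$. So the $k$-th pair in (4.2) is $(H_k,Q_k)$.

If $k$ is high, the missing part $(\xi,\zeta):=(H_k-\phi_k(s_k),\,Q_k-D_k(s_k))$ satisfies $0<\xi\le H_k<\sigma\zeta$. Take $c_i=s_1$ for $i<k$ and $c_i=s_k+\xi/\zeta$ for $i\ge k$. Since $s_i>s_k+\sigma$ for $i>k$, the vector $\zeta\,e(c)$ has $k$-th pair $(\xi,\zeta)$ and all other pairs zero. Adding these vectors to (4.2) shows that $(H,Q)\in\overline{\mathcal C}$.

*Step 4.* A convex subset of $\mathbb R^{2n}$ has the same interior as its closure, so $\mathcal O\subset\mathcal C$. By Lemma 4.1, $(h_k,\rho_k)_k\in\mathcal O$ once $\rho_k$ is taken large for each high $k$. Choose a simplex in $\mathcal O$ with this point in its interior. Each vertex is a nonnegative combination of finitely many block vectors, and these blocks together have the required property. ∎

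**Lemma 4.3.** *There exist $N\ge1$ and, for $0\le j\le N+1$ and $1\le k\le n$:*

- *smooth functions $v_j$ with $v_j'>0>v_j''$, such that $v_0(0)=0$ and $v_j<0$ for $j\ge1$;*
- *real numbers $V_k^j$ with $V_k^0=V_k^{N+1}=h_k$;*
- *positive numbers $\lambda_k$ and $p_k^j$;*

*such that, with $q_k^j:=\lambda_kv_j'(V_k^j)$, the following hold.*

*(a) $\sum_jv_j(V_k^j)=0$ for each $k$.*

*(b) $\sum_jp_k^j=Ka_k\sum_jq_k^j$ for each $k$.*

*(c) $p_k^0\le q_k^0$, $\ p_k^{N+1}\ge q_k^{N+1}$, and $p_k^j=q_k^j$ for $1\le j\le N$.*

*(d) For each $j$, the map $s_k-V_k^j\mapsto p_k^j$ is well defined and strictly decreasing.*

*If every index is low, the same statement holds with state $N+1$ omitted.*

*Proof.* Let $(g_j,V^j)$, $1\le j\le N$, be the blocks of Lemma 4.2, and let $\epsilon>0$ be small. Set $\lambda_k:=\epsilon^k$ and
$$v_0(x):=\frac{1-e^{-\epsilon x}}\epsilon,\qquad v_j:=-w_jg_j\quad(1\le j\le N),\qquad v_{N+1}(x):=-\epsilon^{n+2}e^{-x},$$
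$$p_k^0:=\epsilon^{n+1}e^{-u_k},\qquad p_k^j:=q_k^j\quad(1\le j\le N),\qquad p_k^{N+1}:=F(u_k).$$
The weights $w_j\ge0$ and the function $F$ on $\{u_1,\dots,u_n\}$ remain to be chosen. Write $(H_k,Q_k)_k$ for the combination of the block vectors with weights $w_j$. Conditions (a) and (b) then read
$$H_k=v_0(h_k)+v_{N+1}(h_k),\qquad \epsilon^{-k}F(u_k)+(1-Ka_k)Q_k=\beta_k,\tag{4.3}$$
where
$$\beta_k:=Ka_k\big(v_0'(h_k)+v_{N+1}'(h_k)\big)-\epsilon^{-k}p_k^0.$$
Define $H_k$ by the first equation. As $\epsilon\downarrow0$, one has $H_k\to h_k$ and $\beta_k\to Ka_k$.

For high $k$, satisfy the second equation by setting
$$Q_k:=\rho_k,\qquad F(u_k):=\epsilon^k\big(\beta_k+(Ka_k-1)\rho_k\big).$$
The bracket has a positive limit. By Lemma 4.1, $u_k$ is strictly increasing along the high indices, so these definitions are consistent. At every remaining point $u$ of $\{u_1,\dots,u_n\}$ set
$$F(u):=\epsilon^{n+1}e^{-u}+\max\big(\{0\}\cup\{F(u_k):k\text{ high},\ u_k>u\}\big).$$
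Comparing powers of $\epsilon$ shows that $F$ is positive and strictly decreasing for small $\epsilon$.

Now let $i$ be low. By Lemma 4.1, every high $k$ with $u_k\ge u_i$ satisfies $k>i$. Hence $F(u_i)=O(\epsilon^{i+1})$. The second equation of (4.3) thus determines a value $Q_i$ that tends to $Ka_i/(1-Ka_i)=\rho_i$.

For small $\epsilon$, the point $(H,Q)$ therefore lies in the neighborhood of Lemma 4.2, which supplies the weights. Discard the blocks of zero weight. At least one block remains, since $H_k>0$. This proves (a) and (b).

For (c), note that $p_k^0=O(\epsilon^{n+1})$ while $q_k^0\sim\epsilon^k$. Likewise $q_k^{N+1}=O(\epsilon^{n+3})$, while $F$ is bounded below by a positive multiple of $\epsilon^{n+1}$.

Condition (d) holds for $j=0$ and $j=N+1$ because $s_k-h_k=u_k$. For the other states, $s_k-V_k^j$ is strictly increasing in $k$. Also $p_k^j=w_j\epsilon^k|g_j'(V_k^j)|$ is strictly decreasing in $k$ once $\epsilon$ is below a threshold that depends only on the blocks.

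If every index is low, the same argument applies with $v_{N+1}$ and $F$ replaced by $0$. ∎

*Proof of Theorem 4.2.* The states of Lemma 4.3 are placed in disjoint ranges of wealth, so that a single utility function per party serves for all of them.

*The Agent's utility.* Fix $T>\max_{j,k}|V_k^j|$. Choose $0=d_0<d_1<\dots<d_{N+1}$ such that
$$\ell_j:=d_j-d_{j-1}-2T>\frac{|v_j(T)|}{v_j'(T)}\qquad(1\le j\le N+1).\tag{4.4}$$
Any sufficiently large $L$ can serve as $d_{N+1}$. With $A_0:=1$ and constants $A_j>0$ to be chosen successively, prescribe
$$U_A(y-d_j+x):=A_jv_j(x)\qquad\text{for }|x|\le T.$$
Pieces $j$ and $j-1$ are separated by a gap of length $\ell_j$. By (4.4), all large $A_j$ satisfy
$$A_{j-1}v_{j-1}'(-T)<\frac{A_{j-1}v_{j-1}(-T)+A_j|v_j(T)|}{\ell_j}<A_jv_j'(T).\tag{4.5}$$
Choose $A_j$ large enough for (4.5) and for
$$A_j\min_kp_k^j>A_{j-1}\max_kp_k^{j-1}.\tag{4.6}$$

Inequality (4.5) says that the slope of the chord across the gap lies strictly between the slopes at its two ends. Now $U_A'$ can be continued smoothly across the gap, with negative derivative and with average arbitrarily close to either end value. A convex combination of two such continuations has exactly the chord slope as its average.

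Fill every gap in this way, and extend the two outer pieces by their own formulas. The result is a smooth function with $U_A'>0>U_A''$ and $U_A(y)=0$.

*The Principal's utility.* Let $S$ exceed the diameter of the set of all numbers $s_k-V_k^j$, and prescribe
$$U_P'(s_k-V_k^j-jS):=A_jp_k^j.$$
By (d) and (4.6), this is a positive strictly decreasing function on a finite set. Extend it to a smooth positive function on $\mathbb R$ with negative derivative, and let $U_P$ be a primitive.

*The noise.* Give state $j$ a probability proportional to $1/A_j$, and let $B:=y-x_0-d_j-jS$ in that state.

*Verification.* In observation $k$, pay
$$W_k:=y+\kappa(a_k)-d_j+V_k^j\qquad\text{in state }j.$$
This wage equals $M_k$ in state $0$ and $M_k-L$ in state $N+1$. By (4.4) it lies strictly between these values in the other states.

In state $j$ the Principal's wealth is $s_k-V_k^j-jS$. With the multiplier $\lambda_k$ one therefore has
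$$U_A(W_k-\kappa(a_k))=A_jv_j(V_k^j),\qquad p=A_jp_k^j,\qquad q=A_jq_k^j.$$
In expectations, the factors $A_j$ cancel against the probabilities. So (a) gives equality in (2.1), (c) gives (3.1), and (b) gives $R=Ka_k$. By (3.3), $a^*(M_k-L,M_k)=a_k$.

If every index is low, omit state $N+1$ throughout. The triples are then stationary for $(m,M_k)$ whenever $m$ is below all the wages paid, which proves the second statement. ∎

**Remark 4.2** (Sharpness of Theorem 3.1). Let $a>0$, $\delta>0$ and $0<t<\Gamma(a,\delta)$. Apply Theorem 4.2 with $(a_1,a_2)=(a,a+t)$, $M_1>y+\kappa(a+t)$ and $M_2=M_1+\delta$. This gives a regular model in which shifting a band by $\delta$ moves the action from $a$ to $a+t$. So $\Gamma(a,\delta)$ cannot be replaced by any smaller number.

### 4.3 Response curves

Fix $\bar M\in(y,\infty)$. A *band curve* is a function $M\mapsto a^*(M-L,M)$ on $[y,\bar M]$, for some model and some $L>0$. A *ceiling curve* is a function $M\mapsto a^*(m,M)$ on $[y,\bar M]$, for some model with bounded $B$ and some
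$$m<y-(\operatorname{ess\,sup}B-\operatorname{ess\,inf}B).$$
Such a lower bound is never paid by the optimal wage of Lemma 3.1, which is $1$-Lipschitz in $B$ and has mean at least $y$.

**Theorem 4.3.** *A function $\alpha:[y,\bar M]\to[0,\infty)$ is a uniform limit of band curves if and only if*
$$\kappa(\alpha(M))\le M-y\quad\text{and}\quad0\le\alpha(M')-\alpha(M)\le\Gamma(\alpha(M),M'-M)\quad\text{for all }M\le M'.\tag{4.7}$$
*It is a uniform limit of ceiling curves if and only if (4.7) holds and $\alpha\le1/K$. In both cases regular models suffice.*

*Proof.* Both kinds of curve satisfy (4.7), by (2.2), Lemma 3.3 and Theorem 3.1. Along a ceiling curve (3.1) gives $p\le q$, hence $a^*\le1/K$. These conditions are preserved under limits.

Conversely, (4.7) implies that $\alpha$ is continuous and nondecreasing with $\alpha(y)=0$. Take a grid $y<M_1<\dots<M_n=\bar M$ and $\theta\in(0,1)$. For $\delta>0$, $\Gamma(a,\delta)$ is positive, and it is continuous and nonincreasing in $a$. The numbers $\theta\alpha(M_k)$ therefore satisfy (4.1).

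For small $\epsilon>0$, so do the numbers $a_k:=\theta\alpha(M_k)+k\epsilon$. They are positive and strictly increasing, and they are below $1/K$ if $\alpha\le1/K$. Theorem 4.2 gives a curve of the required kind through the points $(M_k,a_k)$.

This curve is nondecreasing and vanishes at $y$. It is thus uniformly close to $\alpha$ when the grid is fine, $\theta$ is close to $1$ and $\epsilon$ is small. ∎

**Example 4.1.** Let $K=1$, $y=0$ and $\bar M=1$, and let $\alpha$ be one half of the Cantor function. Then $\alpha\le1/2$ and $\alpha(M')-\alpha(M)\le\sqrt{M'-M}$, so (4.7) holds. With smooth strictly concave utilities, the response of the action to a wage cap can therefore be arbitrarily close to a devil's staircase.

## 5 The response in the CARA utility case

### 5.1 A CARA Principal

The square-root response at a positive action, and the effect in Remark 4.1, both require wealth effects for the Principal.

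**Proposition 5.1.** *Let $U_P(x)=-e^{-\gamma_Px}$ with $\gamma_P>0$. Then $a^*$ does not depend on $x_0$. Moreover, in the setting of Theorem 3.1, $\kappa(a')-\kappa(a)\le\delta$.*

*Proof.* Changing $x_0$ multiplies the objective by a positive constant.

For the second claim one may assume, as before, that $M>y$ and $(m',M')=(m+\delta,M+\delta)$. Let $(W,a,\lambda)$ be the optimal triple for $(m,M)$, and define $\hat a\ge a$ by $\kappa(\hat a)=\kappa(a)+\delta$. The triple
$$\big(W+\delta,\ \hat a,\ \lambda e^{-\gamma_P(\hat a-a-\delta)}\big)$$
is stationary for $(m',M')$ with ratio $Ka\le K\hat a$. By (3.3), $a'\le\hat a$. ∎

### 5.2 A gaussian setting

The level of the action can nevertheless be arbitrarily high.

**Proposition 5.2.** *Let $U_P(x)=-e^{-\gamma_Px}$ and $U_A(x)=-e^{-\gamma_Ax}$ with $\gamma_P,\gamma_A>0$, and let $B\sim\mathcal N(0,1)$. Suppose that*
$$G:=\frac{\gamma_P^2}{2(\gamma_P+\gamma_A)}>y-m+\frac1{2K},$$
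*and set $\bar a:=\sqrt{2(G-y+m)/K}>1/K$. Then*
$$\bar a-\frac{\ln2}{\gamma_P}\le a^*(m,+\infty)\le\bar a+\frac{\ln2}{\gamma_P(K\bar a-1)}.$$

*Proof.* Let $C(W,a):=-\gamma_P^{-1}\ln\mathbb E[e^{-\gamma_P(X^a-W)}]$ be the Principal's certainty equivalent. For an admissible contract, $W\ge m$ gives
$$C(W,a)\le C_1(a):=x_0+a-m-\gamma_P/2.$$
Set $r:=\gamma_P/(\gamma_P+\gamma_A)$. In the spirit of [14], Hölder's inequality gives
$$\mathbb E\big[e^{-r\gamma_A(X^a-\kappa(a))}\big]\le\mathbb E\big[e^{-\gamma_P(X^a-W)}\big]^{1-r}\,\mathbb E\big[e^{-\gamma_A(W-\kappa(a))}\big]^r.$$
Together with (2.1) this yields
$$C(W,a)\le C_2(a):=x_0+a-\kappa(a)-y+G-\gamma_P/2.$$

The wage $W_0:=y+\kappa(\bar a)+rB+\gamma_Ar^2/2$ satisfies (2.1) with the action $\bar a$. A direct computation gives
$$C(W_0,\bar a)=C_2(\bar a)=C_1(\bar a)=C(m,\bar a).$$
The contract $(\max(m,W_0),\bar a)$ is admissible, and $e^{\gamma_P\max(m,W_0)}\le e^{\gamma_Pm}+e^{\gamma_PW_0}$. Its certainty equivalent is therefore at least $C_1(\bar a)-\ln2/\gamma_P$.

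It follows that $C_i(a^*)\ge C_i(\bar a)-\ln2/\gamma_P$ for $i=1,2$. For $i=1$ this is the lower bound. For $i=2$ it gives the upper bound, since $C_2(a^*)\le C_2(\bar a)-(K\bar a-1)(a^*-\bar a)$ by concavity. ∎

**Remark 5.1.** It is observed in [13, §5.2], with numerical support, that the action is close to $1/K$ when $y\ge x_0$ or when $\gamma_P$ is at most comparable to $\gamma_A$. This does not hold for all parameters. With $\gamma_P=\gamma_A=\gamma\to\infty$ and everything else fixed, Proposition 5.2 gives $a^*\sim\sqrt{\gamma/(2K)}$.

For $\gamma_P=5$, $\gamma_A=0.1$, $K=2$, $y=0.5$ and $m=0$, it gives $1.25<a^*<1.48$ for every $x_0$. This agrees with the value $1.358$ reported in [13] for $x_0=1$, and excludes the value $2.10$ reported for $x_0=5$.

## 6 Conclusion

The largest possible response of the action to wage bounds in the Risk-Sharing problem is given by $\Gamma$. Together with monotonicity, feasibility and the position of the action relative to $1/K$, it describes all responses to a lower bound alone. Up to uniform closure, it also describes all responses to an upper bound alone and to a sliding band.

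The double-sided construction needs a sufficiently wide band. It does not characterize the responses for a prescribed narrow band, nor the attainable functions of the two variables $(m,M)$. Theorem 3.1 applies in both situations, but further restrictions may hold there.

## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review* 8, 1967.

[2] C. Blier-Wong and J.-G. Lauzier. Comonotonic improvement under feasibility constraints. arXiv:2604.24546, 2026.

[3] K. Borch. Equilibrium in a reinsurance market. *Econometrica* 30, 1962.

[4] D. J. Brown and R. L. Matzkin. Testable restrictions on the equilibrium manifold. *Econometrica* 64, 1996.

[5] D. Filipović and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. *Finance and Stochastics* 12, 2008.

[6] M. Hoy and A. J. Robson. Insurance as a Giffen good. *Economics Letters* 8, 1981.

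[7] R. D. Innes. Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory* 52, 1990.

[8] I. Jewitt, O. Kadan and J. M. Swinkels. Moral hazard with bounded payments. *Journal of Economic Theory* 143, 2008.

[9] O. Kadan and J. M. Swinkels. Minimum payments and induced effort in moral hazard problems. *Games and Economic Behavior* 82, 2013.

[10] M. Landsberger and I. Meilijson. Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research* 52, 1994.

[11] M. Ludkovski and L. Rüschendorf. On comonotonicity of Pareto optimal risk sharing. *Statistics and Probability Letters* 78, 2008.

[12] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[13] J. Martin. The Risk-Sharing problem under limited liability constraints in a single-period model. arXiv:2005.05147, 2020.

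[14] J. Martin and A. Réveillac. Analysis of the Risk-Sharing Principal-Agent problem through the Reverse-Hölder inequality. arXiv preprint.

[15] D. Sappington. Limited liability contracts between principal and agent. *Journal of Economic Theory* 29, 1983.
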